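# The Minimax Bias of Hölder M-Regression on Windows of a Corrupted Functional Random Field

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study robust nonparametric regression of a response on a window of surrounding curves. The data are one realization of a stationary ergodic field in which an adversary has replaced a fraction $\varepsilon$ of the sites. The score is bounded with nondegenerate mean slope, and the curves lie in a totally bounded space. The regression function is bounded and Hölder of order $b\le1$ for a weighted $L^q$ semi-metric; we put $\beta=b/q$. We determine the minimax asymptotic $L^1$ bias, up to constants, for every finite window and all weights. For $m$ equal weights it is $\min\{\varepsilon m,\varepsilon^{\beta/(\beta+1)}\}$. In the worst case over windows and spaces, a two-sided Markov property does not improve the order $\varepsilon^{\beta/(\beta+1)}$. A one-sided Markov property improves it to exactly $\varepsilon^\beta+(\varepsilon^2\log(1/\varepsilon))^{\beta/(2\beta+1)}$. The upper bounds need no mixing or small ball condition. The lower bounds assume an odd monotone score, sufficiently wide slope bounds and a space with at least three separated points, and they hold already for finitely dependent fields.

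**Keywords:** Functional data, spatial data, robust estimation, propagation of outliers, minimax bias, Markov random field.

## 1. Introduction

Let $Z_{\mathbf i}=(U_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, be a random field with values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space of curves. Given a finite set $V\subset\mathbb Z^N$, the regressor at site $\mathbf i$ is the window $X_{\mathbf i}=(U_{\mathbf i+\mathbf k})_{\mathbf k\in V}$. For a bounded score $\psi$, the robust regression function $\theta(x)$ is the zero in $t$ of
$$\mathbb E[\psi(Y_{\mathbf i}-t)\mid X_{\mathbf i}=x].$$

Attouch, Chouaf and Laksaci (2012) studied the asymptotic normality of a kernel estimate of this functional, following Collomb and Härdle (1986) and Gheriballah *et al.* (2010). Their motivation was resistance to outliers, and their main application was the prediction of a field from its own values on a neighborhood. Their theorem, however, concerns clean data. In that application a bad site enters every window that contains it. When $|V|$ exceeds $1/\varepsilon$, a fraction $\varepsilon$ of bad sites can spoil most of the regressors. We ask how much can then be learned about $\theta$.

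For independent observations, the cost of contamination is well understood; see Donoho and Liu (1988), Chen *et al.* (2016) and, for nonparametric regression, Zhao and Wan (2023). The propagation of outliers has been studied for time series by Martin and Yohai (1986), for variograms by Genton (1998), and for multivariate samples by Alqallaf *et al.* (2009) and Liu *et al.* (2021). Boente *et al.* (1987) give a qualitative theory for processes. The quantitative results that we know for a single corrupted trajectory concern linear models. For instance, Bhatia *et al.* (2016) tolerate $O(n/(m\log n))$ outliers in an autoregression of order $m$; see also Yang and Sandberg (2026) and Ruwanpathirana and Tyagi (2026). We know of no minimax result for nonparametric regression on overlapping corrupted windows.

We obtain such results for bounded $b$-Hölder regression functions and weighted $L^q$ semi-metrics, under the hypotheses of Section 3. With $\beta=b/q$, the minimax asymptotic $L^1$ bias has the following orders.

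| Model | Order of the bias |
|---|---|
| Stationary ergodic field, any given window with $m$ equal weights | $\min\{\varepsilon m,\ \varepsilon^{\beta/(\beta+1)}\}$ |
| Two-sided Markov property, worst window and space | $\varepsilon^{\beta/(\beta+1)}$ |
| One-sided Markov property or conditionally independent responses, worst window and space | $\varepsilon^\beta+(\varepsilon^2\log(1/\varepsilon))^{\beta/(2\beta+1)}$ |

Thus the bias can be made small uniformly in the window, although it is of larger order than $\varepsilon$. In contrast, the bias of the kernel M-estimate can be of order $\min\{1,\varepsilon m\}$.

Section 2 defines the estimates. Section 3 states the hypotheses and theorems and reduces the theorems to four lemmas. Section 4 discusses consequences, and the appendix proves the lemmas.

## 2. The Spatial Estimate

We assume that $\mathcal F$ is separable and that $d\le1$, which can be arranged by truncating $d$. Fix weights $w_{\mathbf k}>0$, $\mathbf k\in V$, with sum 1, and numbers $1\le q<\infty$ and $0<b\le1$. For $x,x'\in\mathcal F^V$ put
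$$D(x,x')=\Big(\sum_{\mathbf k}w_{\mathbf k}\,d(x_{\mathbf k},x'_{\mathbf k})^q\Big)^{1/q},\qquad \varrho(x,x')=\sum_{\mathbf k}w_{\mathbf k}\mathbf 1\{x_{\mathbf k}\ne x'_{\mathbf k}\}.$$
Let $\mathcal H$ be the class of functions $f:\mathcal F^V\to[-1,1]$ with $|f(x)-f(x')|\le D(x,x')^b$. Note that $D^b\le\varrho^\beta$.

Let $I_n$ be a rectangle of $n$ sites. We write $n\to\infty$ when all its sides tend to infinity. We observe values $\widetilde Z_{\mathbf j}\in\mathcal F\times\mathbb R$ for $\mathbf j\in J_n=I_n\cup(I_n+V)$, where
$$O=\{\mathbf j\in J_n:\widetilde Z_{\mathbf j}\ne Z_{\mathbf j}\}\quad\text{satisfies}\quad |O|\le\varepsilon n,\qquad 0<\varepsilon\le\tfrac12. \tag{2.1}$$
The set $O$ and the new values may depend arbitrarily on the clean field and on additional randomness.

For $0<\eta\le1$ define
$$L=\eta^{-1/\beta},\qquad \Lambda(\eta)=\sum_{\mathbf k\in V}\min\{1,Lw_{\mathbf k}\}.$$
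The quantity $\Lambda(\eta)$ is the effective size of the window at accuracy $\eta$. It is continuous and nonincreasing in $\eta$, and
$$1\le\Lambda(\eta)\le\min\{|V|,\eta^{-1/\beta}\},\qquad \Lambda(s\eta)\le s^{-1/\beta}\Lambda(\eta)\quad(0<s\le1). \tag{2.2}$$
Hence the equation $\eta=\varepsilon\Lambda(\eta)$ has a unique solution $\eta_\varepsilon$, which lies in $[\varepsilon,\varepsilon^{\beta/(\beta+1)}]$.

We smooth the candidates $f\in\mathcal H$ and the score by
$$f^\eta(x)=\inf_{x'}\{f(x')+\eta L\varrho(x,x')\},\qquad \psi_\eta(y)=\frac1{2\eta}\int_{y-\eta}^{y+\eta}\psi(s)\,ds.$$
With the constants $c_0,C_0$ of (H3) below, put $K=12C_0/c_0$ and $\chi(u)=\operatorname{sign}(u)\min\{1,(|u|-K)_+\}$. For $f,g\in\mathcal H$ let
$$\chi_{f,g}=\chi\Big(\frac{g^\eta-f^\eta}{\eta}\Big),\qquad G_{f,g}(x,y)=\chi_{f,g}(x)\,\psi_\eta(y-f^\eta(x))-3C_0\eta\,|\chi_{f,g}(x)|.$$
Fix a set $\Theta\subset\mathcal H$ of $M<\infty$ candidates. For a configuration $z$ on $J_n$, with windows $x_{\mathbf i}$ and responses $y_{\mathbf i}$, put
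$$T_\eta(f,z)=\max_{g\in\Theta}\frac1n\sum_{\mathbf i\in I_n}G_{f,g}(x_{\mathbf i},y_{\mathbf i}).$$
Given a finite set $E\subset(0,1]$ of scales, our first estimate is
$$\widehat\theta\in\arg\min_{f\in\Theta}\ \max_{\eta\in E}\ \frac{T_\eta(f,\widetilde Z)}{\Lambda(\eta)}. \tag{2.3}$$

For $B\subset J_n$, let $z^B$ be obtained from $z$ by writing one fixed element of $\mathcal F\times\mathbb R$ at all sites of $B$. We say that these sites are erased. Our second estimate uses a single scale $\eta$:
$$\check\theta\in\arg\min_{f\in\Theta}\ \min_{|A|\le\varepsilon n}\ \max_{|B|\le\varepsilon n}\ T_\eta(f,\widetilde Z^{A\cup B}). \tag{2.4}$$
A candidate may erase the sites it distrusts, but it must then fit the data after any further erasure.

These are minimum distance estimates in the tradition of Donoho and Liu (1988) and Yatracos (1989). Lipschitz test functions are used against transport perturbations by Zhu *et al.* (2022). The minimum and maximum over subsets in (2.4) adapt the idea of resilience of Steinhardt *et al.* (2018).

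## 3. Notations and Hypotheses

The letters $c,C$ denote positive constants depending only on $N,\beta,c_0,C_0$ and $\psi$, and $\asymp$ means equality up to such constants. In particular, they do not depend on $\mathcal F$, $V$, $w$ or $\varepsilon$. We write
$$\ell=\log(e/\varepsilon),\qquad |u|_t=|u|\mathbf 1\{|u|>t\},\qquad \|f\|_n=\frac1n\sum_{\mathbf i\in I_n}|f(X_{\mathbf i})|.$$
For a stationary field, $\mu$ is the law of $X_{\mathbf 0}$. Our hypotheses are the following.

**(H1)** $\theta\in\mathcal H$.

**(H2)** $\psi$ is measurable and $|\psi|\le1$.

**(H3)** There are constants $0<c_0\le C_0$ and $\sigma$-fields $\mathcal G_{\mathbf i}\supset\sigma(X_{\mathbf i})$ such that, almost surely, the conditional law of $Y_{\mathbf i}$ satisfies
$$\mathbb E[\psi(Y_{\mathbf i}-t)\mid\mathcal G_{\mathbf i}]=\kappa_{\mathbf i}(t)\,(\theta(X_{\mathbf i})-t),\qquad c_0\le\kappa_{\mathbf i}(t)\le C_0,\quad |t|\le2.$$

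**(H4)** $\psi$ is odd and nondecreasing, $c_0\le a_0:=\psi(1)/8$, and $C_0\ge1$.

We distinguish three models according to the $\sigma$-fields in (H3).

- **Model A (general):** $\mathcal G_{\mathbf i}=\sigma(X_{\mathbf i})$.
- **Model B (two-sided):** $\mathbf 0\notin V$ and $\mathcal G_{\mathbf i}=\sigma(Z_{\mathbf j},\mathbf j\ne\mathbf i)$.
- **Model C (one-sided):** the $\mathcal G_{\mathbf i}$ increase in the lexicographic order $\prec$, and $Y_{\mathbf j}$ is $\mathcal G_{\mathbf i}$-measurable for $\mathbf j\prec\mathbf i$.

*Remarks on the assumptions:* Hypothesis (H3) says that the mean score crosses zero with a nondegenerate slope. No continuity of $\psi$ is required, so conditional quantiles are covered by the upper bounds. Hypothesis (H4) is used only for lower bounds.

Model B is a Markov property for the conditional location alone. It expresses the assumption, made in spatial prediction, that sites outside the window add no information about that location. Model C contains time series and unilateral fields. It also contains, for any window, responses that are independent given the field $U$ and have conditional location $\theta(X_{\mathbf i})$. By conditioning on $X_{\mathbf i}$, each of B and C implies A.

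The *minimax bias* in a given model is
$$\mathfrak B_t(\varepsilon)=\inf_{(\theta_n)}\ \sup\ \limsup_{n\to\infty}\ \mathbb E\int|\theta_n-\theta|_t\,d\mu.$$
The infimum is over all sequences of estimates based on $\widetilde Z$. The supremum is over all stationary ergodic fields of the model satisfying (H1)–(H3), and all corruptions satisfying (2.1). The case $t=0$ is the $L^1$ bias, while $t>0$ counts only errors larger than $t$.

**Theorem 1.** *Consider Model A with $\mathcal F$ totally bounded. Assume (H4), and that $\mathcal F$ contains three points at mutual distance 1. Then, for every $V$, every $w$ and $0\le t\le t_0:=a_0^2/12$,*
$$\mathfrak B_t(\varepsilon)\asymp\varepsilon\,\Lambda(\max\{t,\eta_\varepsilon\}).\qquad\text{In particular,}\quad\mathfrak B_0(\varepsilon)\asymp\eta_\varepsilon.$$
*The upper bound holds for all $0\le t\le1$ and needs neither (H4) nor the three points. If $E=\{1,\frac12,\frac14,\dots,\delta\}$ and $\Theta$ is a $\delta$-net of $\mathcal H$ in the supremum norm, then $\widehat\theta$ attains it simultaneously for all such $t$ and all $\varepsilon\ge\delta$.*

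**Theorem 2.** *Assume (H4), and take suprema over all totally bounded spaces $\mathcal F$, all windows allowed by the model, and all weights. Then*
$$\sup\mathfrak B_0(\varepsilon)\asymp\begin{cases}\varepsilon^{\beta/(\beta+1)}&\text{in Model B},\\[2pt] \varepsilon^\beta+(\varepsilon^2\ell)^{\beta/(2\beta+1)}&\text{in Model C}.\end{cases}$$
*The lower bounds of Theorems 1 and 2 remain valid when only finitely dependent fields are allowed.*

In Models B and C we also have finite sample bounds. They need no stationarity, mixing or total boundedness.

**Theorem 3.** *Assume (H1)–(H3), and that some $f_0\in\Theta$ satisfies $\|f_0-\theta\|_\infty\le\eta\le1$. Let $u>0$, $v=u+\log(4M)$ and $\Lambda=\Lambda(\eta)$. Each of the following holds with probability at least $1-e^{-u}$.*

*(i) In Model B, with $E=\{\eta\}$,*
$$\|\widehat\theta-\theta\|_n\le C\Big(\eta+\varepsilon\Lambda+\sqrt{\Lambda v/n}\Big).$$

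*(ii) In Model C, if $|J_n|\le2n$,*
$$\|\check\theta-\theta\|_n\le C\Big(\eta+\varepsilon^\beta+\varepsilon\sqrt{\Lambda\ell}+\sqrt{(1+\varepsilon\Lambda)v/n}\Big).$$

The theorems rest on four lemmas, which are proved in the appendix. Put $K'=K+3$.

**Lemma 1.** *Assume (H1)–(H3), and let $f_0\in\Theta$ satisfy $\|f_0-\theta\|_\infty\le\eta$. There is a nonrandom family $\Phi_\eta$ of at most $2M$ functions on $\mathcal F^V\times\mathbb R$, containing 0, with the following properties.*

*(i) Every $\varphi\in\Phi_\eta$, and every $\varphi=G_{f,g}$, satisfies*
$$|\varphi|\le C,\qquad|\varphi(x,y)-\varphi(x',y)|\le C\min\{1,L\varrho(x,x')\}.$$
*Changing one site changes $\sum_{\mathbf i}\varphi(x_{\mathbf i},y_{\mathbf i})$ by at most $C\Lambda(\eta)$.*

*(ii) For $\varphi\in\Phi_\eta$ and every $\mathcal G_{\mathbf i}$-measurable window $x$,*
$$\mathbb E[\varphi(x,Y_{\mathbf i})\mid\mathcal G_{\mathbf i}]\le C_0\varrho(x,X_{\mathbf i})^\beta.$$

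*(iii) Put $\Gamma_\eta(z)=\max_{\varphi\in\Phi_\eta}n^{-1}\sum_{\mathbf i}\varphi(x_{\mathbf i},y_{\mathbf i})$. For every $z$ and every $f\in\Theta$,*
$$T_\eta(f_0,z)\le\Gamma_\eta(z),\qquad\frac1n\sum_{\mathbf i}|f(x_{\mathbf i})-\theta(x_{\mathbf i})|_{K'\eta}\le C\big(T_\eta(f,z)+\Gamma_\eta(z)\big).$$

**Lemma 2.** *In the setting of Lemma 1, with $u,v,\Lambda$ as in Theorem 3:*

*(a) If the field is stationary and ergodic, then $\mathbb E\Gamma_\eta(Z)\to0$.*

*(b) In Model B, $\Gamma_\eta(Z)\le C\sqrt{\Lambda v/n}$ with probability at least $1-e^{-u}$.*

*(c) In Model C, if $|J_n|\le2n$, then with probability at least $1-e^{-u}$,*
$$\Gamma^*:=\max_{|B|\le2\varepsilon n}\Gamma_\eta(Z^B)\le C\Big(\varepsilon^\beta+\varepsilon\sqrt{\Lambda\ell}+\sqrt{(1+\varepsilon\Lambda)v/n}\Big).$$

**Lemma 3.** *The lower bound of Theorem 1 holds over finitely dependent fields.*

**Lemma 4.** *The lower bounds of Theorem 2 hold over finitely dependent fields.*

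**Proof of Theorems 1–3.** Lemmas 3 and 4 give the lower bounds, so we prove the upper bounds.

Suppose that $\|f_0-\theta\|_\infty\le\min E$, and put $\overline\Gamma=\max_{\eta\in E}\Gamma_\eta(Z)/\Lambda(\eta)$. By Lemma 1(i),
$$|T_\eta(f,\widetilde Z)-T_\eta(f,Z)|\le C\varepsilon\Lambda(\eta)\qquad\text{for all }f\in\Theta.$$
The criterion (2.3) at $f_0$ is therefore at most $\overline\Gamma+C\varepsilon$. The same bound holds at the minimizer $\widehat\theta$. Lemma 1(iii) now gives
$$\frac1n\sum_{\mathbf i}|\widehat\theta(X_{\mathbf i})-\theta(X_{\mathbf i})|_{K'\eta}\le C\Lambda(\eta)(\varepsilon+\overline\Gamma),\qquad\eta\in E. \tag{3.1}$$
Together with Lemma 2(b), this proves Theorem 3(i).

For Theorem 1, finite nets of $\mathcal H$ exist by the Arzelà–Ascoli theorem. Since $\Theta$ is finite, the mean ergodic theorem applies uniformly over $\Theta$. Hence (3.1) and Lemma 2(a) give
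$$\limsup_n\mathbb E\int|\widehat\theta-\theta|_{K'\eta}\,d\mu\le C\varepsilon\Lambda(\eta),\qquad\eta\in E.$$
Recall that $\delta\le\varepsilon\le\eta_\varepsilon$. If $t\ge K'\eta_\varepsilon$, take the largest $\eta\in E$ with $\eta\le t/K'$. By (2.2), the bias is at most $C\varepsilon\Lambda(t)$. Otherwise take the largest $\eta\in E$ with $\eta\le\eta_\varepsilon$. The bias is then at most
$$K'\eta+C\varepsilon\Lambda(\eta)\le C\eta_\varepsilon\le C\varepsilon\Lambda(\max\{t,\eta_\varepsilon\}).$$
This proves Theorem 1. Since $\eta_\varepsilon\le\varepsilon^{\beta/(\beta+1)}$, it also proves Theorem 2 in Model B.

For Theorem 3(ii), note that $\widetilde Z^B=Z^B$ whenever $B\supset O$. The choice $A=O$ shows that the criterion (2.4) at $f_0$ is at most $\Gamma^*$. Let $A$ be an optimal set for $\check\theta$. The choice $B=O$ gives $T_\eta(\check\theta,Z^{A\cup O})\le\Gamma^*$. By Lemma 1(iii),
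$$\frac1n\sum_{\mathbf i}\big|(\check\theta-\theta)(X_{\mathbf i}^{A\cup O})\big|\le K'\eta+C\Gamma^*.$$
For any $B$ we have $\sum_{\mathbf i}\varrho(X_{\mathbf i},X_{\mathbf i}^B)\le|B|$. Jensen's inequality therefore gives
$$\frac1n\sum_{\mathbf i}\varrho(X_{\mathbf i},X^B_{\mathbf i})^\beta\le(|B|/n)^\beta. \tag{3.2}$$
Since $\check\theta,\theta\in\mathcal H$, it follows that $\|\check\theta-\theta\|_n\le K'\eta+C\Gamma^*+2(2\varepsilon)^\beta$. Lemma 2(c) completes the proof of Theorem 3.

Finally, apply Theorem 3(ii) with $\eta=\max\{\varepsilon^\beta,(\varepsilon^2\ell)^{\beta/(2\beta+1)}\}$, an $\eta$-net $\Theta$, and $u=\log n$. By (2.2), $\varepsilon\sqrt{\Lambda\ell}\le\eta$. The loss is bounded by 2, so the mean ergodic theorem yields Theorem 2 in Model C. □

## 4. Discussion

- *On the origin of the rates.* The corruption moves the values $\theta(X_{\mathbf i})$ by at most $\varepsilon^\beta$ on average. The larger terms have another cause: the adversary can align the regressors with the noise, and so create a regression where there was none. One site affects about $\Lambda$ terms of the score. In Models A and B these effects can add up, which leads to $\eta=\varepsilon\Lambda$. In Model C they form a martingale, which leads to $\eta=\varepsilon\sqrt{\Lambda\ell}$. The erasures in (2.4) reduce the adversary's choices to the set of sites alone. This is why the size of $\mathcal F$ does not enter the contamination terms.

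- *Some applications.*

  - *Continuous random fields.* Cut a field with values in $[0,1]$ into cells. Let $U_{\mathbf j}$ be its restriction to cell $\mathbf j$, and suppose that these restrictions lie in a known totally bounded set for the normalized $L^q$ distance $d$. With equal weights, $D$ is the normalized $L^q$ distance on the neighborhood. If a fraction $\varepsilon$ of the cells is damaged, then under (H1)–(H3), stationarity and ergodicity the bias of $\widehat\theta$ is $O(\varepsilon^{b/(b+q)})$, however fine the cells are.

  - *Prediction from corrupted windows.* Both bounds of Theorem 3 remain valid when the estimate is evaluated at the observed windows $\widetilde X_{\mathbf i}$ and compared with $\theta(X_{\mathbf i})$. The additional error is at most $n^{-1}\sum_{\mathbf i}\varrho(X_{\mathbf i},\widetilde X_{\mathbf i})^\beta$. This is at most $\varepsilon^\beta$ as in (3.2). It is also at most $\eta+\varepsilon\Lambda$, because $\varrho^\beta\le\eta+\min\{1,L\varrho\}$.

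- *Some particular cases.* Solving $\eta=\varepsilon\Lambda(\eta)$ gives the following orders in Theorem 1. The last two lines refer to a cube centered at $\mathbf 0$ that is large enough in terms of $\varepsilon$, and constants may depend on $\gamma$.

| Weights | Order of $\mathfrak B_0(\varepsilon)$ |
|---|---|
| one site | $\varepsilon$ |
| $m$ equal weights | $\min\{\varepsilon m,\varepsilon^{\beta/(\beta+1)}\}$ |
| proportional to $(1+\lVert\mathbf k\rVert)^{-N\gamma}$, $\gamma>1$ | $\varepsilon^{\beta\gamma/(\beta\gamma+1)}$ |
| proportional to $e^{-\lVert\mathbf k\rVert}$ | $\varepsilon\ell^N$ |

The kernel M-estimate with vanishing bandwidth does not attain the minimax order on large equally weighted windows.

**Corollary 4.** *In the setting of Theorem 1, take $m$ equal weights and a continuous, strictly increasing $\psi$. Consider the kernel M-estimate based on $D$, with a kernel supported on $[0,1]$ and positive at 0, and a bandwidth tending to 0. For some finitely dependent field with $\theta=0$ and some corruption satisfying (2.1), its asymptotic $L^1$ error is at least $c\min\{1,\varepsilon m\}$.*

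- *Limitations.* The estimates require an exhaustive search. Theorem 2 is a worst case statement, and its logarithmic term is attained by a sparse window and a finite space that grows as $\varepsilon\to0$. We do not claim that the terms depending on $n$ in Theorem 3 are optimal.

## 5. Appendix

We use the Azuma–Hoeffding and Efron–Stein inequalities in their standard forms (see Boucheron *et al.*, 2013).

**Proof of Lemma 1.** For $h\ge0$ we have $h^\beta\le\eta+\eta Lh$, as one sees by separating $h\le1/L$ from $h>1/L$. Hence
$$0\le f-f^\eta\le\eta,\qquad|f^\eta|\le1,\qquad|f^\eta(x)-f^\eta(x')|\le\eta L\varrho(x,x').$$
The function $f^\eta$ is continuous for $D$. Indeed, it is the minimum over $S\subset V$ of the Hölder functions $\eta L\sum_{\mathbf k\in S}w_{\mathbf k}+\inf\{f(x'):x'=x\text{ off }S\}$.

Put $u_f=f_0^\eta-f^\eta$ and
$$\Phi_\eta=\{G_{f_0,g}:g\in\Theta\}\cup\Big\{\tfrac{c_0}2|\chi_{f,f_0}u_f|-G_{f,f_0}:f\in\Theta\Big\}.$$
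This family contains $G_{f_0,f_0}=0$.

(i) The functions $\chi$ and $\psi_\eta$ have Lipschitz constants 1 and $1/\eta$. So every factor above is bounded and $CL$-Lipschitz for $\varrho$. Changing site $\mathbf j$ alters the term $\mathbf i=\mathbf j$ by at most $C$, and any other term $\mathbf i=\mathbf j-\mathbf k$ by at most $C\min\{1,Lw_{\mathbf k}\}$. The total is at most $C\Lambda(\eta)$.

(ii) Put $\Delta=\varrho(x,X_{\mathbf i})^\beta$. Then $|\theta(X_{\mathbf i})-f_0^\eta(x)|\le\Delta+2\eta$. Averaging (H3) over $|t-f^\eta(x)|\le\eta$ gives
$$\mathbb E[\psi_\eta(Y_{\mathbf i}-f^\eta(x))\mid\mathcal G_{\mathbf i}]=\bar\kappa\,u_f(x)+r,\qquad\bar\kappa\ge c_0,\quad|r|\le C_0(\Delta+3\eta).$$
Since $u_{f_0}=0$, the conditional mean of $G_{f_0,g}$ is at most $C_0\Delta$. Where $\chi_{f,f_0}\ne0$, it has the sign of $u_f$, and $|u_f|\ge K\eta$. So the conditional mean of $G_{f,f_0}$ is at least
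$$|\chi_{f,f_0}|\,(c_0|u_f|-6C_0\eta)-C_0\Delta\ \ge\ \tfrac{c_0}2|\chi_{f,f_0}u_f|-C_0\Delta.$$

(iii) The first inequality holds by definition. The definitions also give
$$\frac{c_0}{2n}\sum_{\mathbf i}|\chi_{f,f_0}u_f|(x_{\mathbf i})\le T_\eta(f,z)+\Gamma_\eta(z).$$
Now $|u_f-(\theta-f)|\le2\eta$. Where $|\theta-f|>K'\eta$, we therefore have $|\chi_{f,f_0}|=1$ and $|u_f|\ge|\theta-f|/2$. □

**Proof of Lemma 2.** (a) By Lemma 1(ii), $\mathbb E\varphi(X_{\mathbf 0},Y_{\mathbf 0})\le0$ for $\varphi\in\Phi_\eta$. Apply the mean ergodic theorem to this finite family.

(b) We use the conditional centering argument of Comets and Janžura (1998), in the exponential form of Chatterjee (2007). Fix $\varphi\in\Phi_\eta$, and put $\varphi_{\mathbf i}=\varphi(X_{\mathbf i},Y_{\mathbf i})$ and $S=\sum_{\mathbf i}\varphi_{\mathbf i}$. Let $S^{\mathbf i}$ be the same sum after erasing site $\mathbf i$. By Lemma 1(i), $|\varphi|\le C_1$ and $|S-S^{\mathbf i}|\le H:=C_2\Lambda$.

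The variable $S^{\mathbf i}$ is $\mathcal G_{\mathbf i}$-measurable, so $\mathbb E[\varphi_{\mathbf i}e^{\lambda S^{\mathbf i}}]\le0$. For $0\le\lambda\le1/H$ it follows that
$$\mathbb E[Se^{\lambda S}]\le\sum_{\mathbf i}\mathbb E\big[\varphi_{\mathbf i}(e^{\lambda S}-e^{\lambda S^{\mathbf i}})\big]\le2C_1Hn\lambda\,\mathbb Ee^{\lambda S}.$$
Integrating gives $\log\mathbb Ee^{\lambda S}\le C_1Hn\lambda^2$. For $0<s\le C_1$, the choice $\lambda=s/(2C_1H)$ yields
$$\mathbb P(S>ns)\le\exp\{-ns^2/(4C_1H)\}.$$
For $s>C_1$ this probability is zero. A union bound over $\Phi_\eta$ proves (b).

(c) Fix $\varphi\in\Phi_\eta$ and a nonrandom $B$ with $|B|\le2\varepsilon n$. Erasing the responses in $B$ changes the sum by at most $C\varepsilon n$. So it suffices to bound $\sum_{\mathbf i}\varphi(X_{\mathbf i}^B,Y_{\mathbf i})$.

The window $X_{\mathbf i}^B$ is $\mathcal G_{\mathbf i}$-measurable. By Lemma 1(ii) and (3.2), the conditional means of the terms add up to at most $Cn\varepsilon^\beta$. The centered terms $\xi_{\mathbf i}^B$ are bounded martingale differences, and
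$$|\xi_{\mathbf i}^B-\xi_{\mathbf i}^\emptyset|\le Ce_{\mathbf i},\qquad e_{\mathbf i}=\min\Big\{1,L\sum_{\mathbf k}w_{\mathbf k}\mathbf 1_B(\mathbf i+\mathbf k)\Big\}.$$
The numbers $e_{\mathbf i}$ are nonrandom, and $\sum e_{\mathbf i}^2\le\sum e_{\mathbf i}\le\Lambda|B|$.

Since $|J_n|\le2n$, there are at most $e^{C\varepsilon\ell n}$ sets $B$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-e^{-u}$ we have, for all $\varphi$ and $B$,
$$\sum_{\mathbf i}\xi_{\mathbf i}^\emptyset\le C\sqrt{nv},\qquad\sum_{\mathbf i}(\xi_{\mathbf i}^B-\xi_{\mathbf i}^\emptyset)\le C\sqrt{\Lambda\varepsilon n\,(\varepsilon\ell n+v)}.$$
Adding these bounds and dividing by $n$ proves (c). □

**Tools for the lower bounds.** We assume (H4) from now on. All our fields have $Y_{\mathbf i}=s_{\mathbf i}W_{\mathbf i}$, where $s_{\mathbf i}=\pm1$. The $W_{\mathbf i}$ are i.i.d. uniform on $[0,4]$ and independent of all other variables.

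If $s_{\mathbf i}$ has conditional mean $a$ with $|a|\le a_0$, then $Y_{\mathbf i}$ has conditional density $(1+a\operatorname{sign}y)/8$ on $[-4,4]$. This density lies between $1/16$ and $3/16$. Let $\Psi_a(t)$ be the corresponding mean of $\psi(Y_{\mathbf i}-t)$. For $-2\le t<t'\le2$,
$$\int_{-4}^4\{\psi(y-t)-\psi(y-t')\}\,dy=\int_t^{t'}\{\psi(4-s)-\psi(-4-s)\}\,ds.$$
The first integrand is nonnegative and the second lies in $[2\psi(1),2]$. So $\Psi_a$ decreases on $[-2,2]$ at a rate between $a_0$ and 1. Moreover,
$$\Psi_a(0)=\frac a4\int_0^4\psi,\qquad|\Psi_a-\Psi_{a'}|\le|a-a'|.$$
Hence $\Psi_a$ has a zero $\tau(a)\in[-1,1]$, the map $\tau$ is odd, and
$$|\tau(a)|\ge a_0|a|,\qquad|\tau(a)-\tau(a')|\le|a-a'|/a_0. \tag{5.1}$$

Our curves take finitely many values at mutual distance 1, and on such windows $D^b=\varrho^\beta$. Thus (H1) and (H3) hold with $\theta(x)=\tau(a(x))$ whenever
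$$\mathbb E[s_{\mathbf i}\mid\mathcal G_{\mathbf i}]=a(X_{\mathbf i}),\qquad|a(x)|\le a_0,\qquad|a(x)-a(x')|\le a_0\varrho(x,x')^\beta. \tag{5.2}$$
If $\mathcal F$ has further points, we extend $\theta$ by $x\mapsto\min_{x'}\{\theta(x')+D(x,x')^b\}$ and truncate to $[-1,1]$. For equal weights, the last two conditions in (5.2) hold as soon as $|a(x)|\le a_0|V|^{-\beta}/2$ for all $x$.

A *block law* is a law of $(U_{\mathbf j},s_{\mathbf j})_{\mathbf j\in Q}$ on a rectangle $Q$. We *plant* it in $\mathbb Z^N$ as follows.

1. Mark the sites independently with probability $1/(2|Q-Q|)$.
2. Keep a mark at $\mathbf j$ if $\mathbf j+(Q-Q)$ contains no other mark.
3. Put independent copies of the block law on the resulting disjoint blocks $\mathbf j+Q$.
4. Elsewhere, let $U$ take a blank value and let the signs be independent and fair.

The planted field is stationary and finitely dependent, hence ergodic. Its blocks cover a fraction of the lattice between $2^{-N-2}$ and $1/2$.

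The next lemma is the usual two-point argument with a Hamming coupling; compare Liu *et al.* (2021).

**Lemma 5.** *Suppose that two block laws can be coupled so as to differ, on average, at no more than $\varepsilon|Q|$ sites. Suppose that the planted fields belong to the model, with regression functions $\theta,\theta'$ and window laws $\mu,\mu'$. Then*
$$\mathfrak B_t(\varepsilon)\ge\frac14\int|\theta-\theta'|_{2t}\,d(\mu\wedge\mu').$$

**Proof.** Use the same marks, the same $W_{\mathbf i}$ and the same variables outside the blocks. Couple the blocks independently. The two fields then differ on a set of density at most $\varepsilon/2$. With probability tending to 1, they differ at no more than $\varepsilon n$ sites of $J_n$.

On that event the adversary can present one field in place of the other, and the estimate is the same under both. For any number $y$,
$$|y-\theta(x)|_t+|y-\theta'(x)|_t\ge\tfrac12|\theta(x)-\theta'(x)|_{2t}.$$
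Integrate this inequality and take the larger of the two risks. □

**Proof of Lemma 3.** We first give a construction with parameters $\eta,\alpha\in(0,1]$ and a random variable $\sigma\in[-1,1]$. Write $\Lambda=\Lambda(\eta)$. Call the three points $-1,0,1$, with 0 as the blank.

Let $\omega(x)$ be $L\sum_{\mathbf k}w_{\mathbf k}x_{\mathbf k}$ truncated to $[-1,1]$. This function is odd, and
$$|\omega(x)-\omega(x')|\le2\min\{1,L\varrho(x,x')\}\le2\varrho(x,x')^\beta/\eta.$$

Choose an integer $r\ge1$ with $V\subset[-r,r]^N$, and put $Q=[-3r,3r]^N$ and $Q_0=[-2r,2r]^N$. Take independent variables $\sigma$, $\zeta$ and $(\pi_{\mathbf j})_{\mathbf j\in Q_0}$. Here $\zeta$ equals $\pm1$ with probability $\alpha/2$ each and 0 otherwise, and the $\pi_{\mathbf j}$ are Bernoulli with mean $1/\Lambda$. Set $U_{\mathbf j}=\zeta\pi_{\mathbf j}$ on $Q_0$, and $U_{\mathbf j}=0$ elsewhere. Given these variables, let the signs $s_{\mathbf i}$, $\mathbf i\in Q$, be independent with means $\sigma\omega(X_{\mathbf i})$.

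After planting, a window meets the core $Q_0$ of a block only if its site belongs to that block. So this description remains valid in the planted field, and $\omega(X_{\mathbf i})=0$ outside the blocks. The construction has three properties.

*(P1) The regression function.* We have $\mathbb E[s_{\mathbf i}\mid U]=(\mathbb E\sigma)\,\omega(X_{\mathbf i})$, and $\mu$ does not depend on the law of $\sigma$. Hence (5.2) holds in Model A if $|\mathbb E\sigma|\le a_0\eta/2$.

*(P2) Its size.* We have $\mu\{|\omega|\ge1/2\}\ge c\alpha$. To see this, take $\mathbf i\in[-r,r]^N$ and put $S=\sum_{\mathbf k}\min\{1,Lw_{\mathbf k}\}\pi_{\mathbf i+\mathbf k}$. Then $\mathbb ES=1$ and $\mathbb ES^2\le2$, so $\mathbb P(S\ge1/2)\ge1/8$ by the Paley–Zygmund inequality. Also $|\omega(X_{\mathbf i})|\ge|\zeta|\min\{1,S\}$. Such sites have density at least $c$ in the planted field.

*(P3) The coupling.* Suppose that $\sigma,\sigma'$ are coupled with $|\sigma|=|\sigma'|>0$. Put $\zeta'=\zeta\operatorname{sign}(\sigma\sigma')$. This variable has the law of $\zeta$ and is independent of $(\sigma',\pi)$. Since $\omega$ is odd, $\sigma'\omega(X'_{\mathbf i})=\sigma\omega(X_{\mathbf i})$, so both blocks can use the same signs. On average they differ at no more than $\alpha\,\mathbb P(\sigma\ne\sigma')|Q|/\Lambda$ sites.

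Now take $\eta=\max\{\eta_\varepsilon,t/t_0\}$ and $\alpha=\varepsilon\Lambda/\eta\le1$. Let $\sigma,\sigma'$ be random signs with means 0 and $a_0\eta/2$, coupled so that $\mathbb P(\sigma\ne\sigma')\le\eta$. By (P1) and (P3), Lemma 5 applies.

The first field has $\theta=0$. By (5.1), the second has $|\theta'|\ge a_0^2\eta/4>2t$ wherever $|\omega|\ge1/2$. By (P2) and (2.2),
$$\mathfrak B_t(\varepsilon)\ge c\eta\alpha=c\varepsilon\Lambda(\eta)\ge c\varepsilon\Lambda(\max\{t,\eta_\varepsilon\}).\qquad□$$

**Proof of Corollary 4.** Use the same construction with $\eta=m^{-\beta}$, so that $\Lambda=m$. Take $\alpha=\min\{1,\varepsilon m\}$, and random signs $\sigma,\sigma'$ with means 0 and $a_0$. The first field has $\theta=0$. By (P3), the adversary can replace it by the second field with probability tending to 1.

Once the bandwidth is below $m^{-1/q}$, the kernel estimate at a window $x$ with $\mu\{x\}>0$ is the M-estimate of the responses whose observed window equals $x$. By the law of large numbers and the monotonicity of $\psi$, it converges in probability to $\tau(a_0\omega(x))$. The result follows from (5.1) and (P2). □

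The logarithm in Theorem 2 comes from the following coupling. It shows that overlapping sets of coordinates allow a product measure to be tilted with few changes.

**Lemma 6.** *Let $m$ be an odd prime and $R=4m^2$. There is a set $S\subset\mathbb Z_R$ of size $m$, containing 0, with the following property. For $e,e'\in\{-1,1\}^R$, let $\rho(e,e')$ be the least number of translates of $S$ that cover $\{i:e_i\ne e_i'\}$. Let $\nu_a$ be the law of $R$ independent signs with mean $a\in[0,1/2]$. Then $\nu_0$ and $\nu_a$ have a coupling with*
$$\mathbb E\rho(e,e')\le\frac{CaR}{\sqrt{m\log m}}.$$

**Proof.** By Erdős and Turán (1941), the set
$$S=\{2mk+(k^2\bmod m):0\le k<m\}\subset[0,2m^2)$$
has distinct nonzero differences. They remain distinct modulo $R$. Hence two different translates $S_j=j+S$ share at most one point, and each point lies in exactly $m$ translates.

The function $\rho$ is a metric. By Kantorovich duality, it suffices to bound $\nu_a(F)-\nu_0(F)$ for functions $F$ that are 1-Lipschitz for $\rho$. Work under $\nu_t$, $0\le t\le a$, and put $z_i=(e_i-t)/\sqrt{1-t^2}$. Then
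$$\frac d{dt}\nu_t(F)=(1-t^2)^{-1/2}\,\mathbb E\Big[F\sum_iz_i\Big]. \tag{5.3}$$

A random choice shows that $\lceil(R/m)\log R\rceil$ translates suffice to cover $\mathbb Z_R$. Partition the coordinates according to such a cover. Changing one part changes $F$ by at most 1, so the Efron–Stein inequality gives
$$\operatorname{Var}F\le C(R/m)\log m.$$

Put $\lambda=\sqrt{\log m/(2m)}$. Since $|z_i|\le\sqrt3$, we have $\lambda|z_i|\le1$. Define $h_j$ by
$$P_j:=\prod_{i\in S_j}(1+\lambda z_i)=1+\lambda\sum_{i\in S_j}z_i+h_j.$$
Then $P_j\ge0$ and $\mathbb EP_j=1$. Let $F_j$ be $F$ evaluated with the coordinates in $S_j$ set to 1. It is independent of $P_j$, and $|F-F_j|\le1$. Therefore
$$|\mathbb E[F(P_j-1)]|=|\mathbb E[(F-F_j)(P_j-1)]|\le2.$$

The remainder $h_j$ is a combination of the orthonormal products $\prod_{i\in A}z_i$ with $A\subset S_j$ and $|A|\ge2$. No such $A$ lies in two translates. Thus the $h_j$ are centered and orthogonal, and
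$$\mathbb Eh_j^2\le(1+\lambda^2)^m\le\sqrt m.$$
Summing over $j$ and using the Cauchy–Schwarz inequality, we obtain
$$\lambda m\,\Big|\mathbb E\Big[F\sum_iz_i\Big]\Big|\le2R+\big(R\sqrt m\,\operatorname{Var}F\big)^{1/2}\le CR.$$
Insert this bound in (5.3) and integrate over $t$. □

**Proof of Lemma 4.** All weights in this proof are equal, and all spaces are finite with the discrete metric.

*Model B.* Let $r\ge2$ be the least integer with $m:=r^N\ge\varepsilon^{-1/(\beta+1)}$. Put $Q=\{1,\dots,r\}^N$ and $V=(Q-Q)\setminus\{\mathbf 0\}$, so that $m\le|V|\le2^Nm$. Let $a=a_0|V|^{-\beta}/2$.

In a block, let $U_{\mathbf j}=(\mathbf j,s_{\mathbf j})$ record the position within the block and the sign. Under the first law the signs are independent and fair. Under the second they have density $1+a\prod_{\mathbf j\in Q}s_{\mathbf j}$ with respect to the first.

The window $X_{\mathbf i}$ shows whether $\mathbf i$ lies in a block, and if so it shows all other signs of that block. In the second field, the mean of $s_{\mathbf i}$ given all other sites is $a$ times the product of these signs, and it is 0 outside the blocks. So (5.2) holds in Model B for both fields. We have $\theta=0$, and $|\theta'(X_{\mathbf i})|\ge a_0a$ at all sites in blocks.

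Any $m-1$ signs of a block are independent and fair under both laws. The remaining sign can be coupled so as to differ with probability
$$a/2\le m^{-\beta}\le\varepsilon m.$$
A window meets at most $4^N$ blocks, so $\mu'\ge(1-a)^{4^N}\mu$. Lemma 5 gives $\mathfrak B_0(\varepsilon)\ge ca\ge c\varepsilon^{\beta/(\beta+1)}$.

*Model C, first term.* Use the construction of Lemma 3 with $|V|\ge1/\varepsilon$, $\eta=\varepsilon^\beta$ and $\alpha=1$. Then $\Lambda=1/\varepsilon$. Take the constants $\sigma=a_0\eta/2$ and $\sigma'=-\sigma$.

The signs are now independent given $U$. So (5.2) holds with
$$\mathcal G_{\mathbf i}=\sigma(U;\ Y_{\mathbf j},\ \mathbf j\prec\mathbf i),$$
and both fields belong to Model C. We have $\theta'=-\theta$. Properties (P2) and (P3), with Lemma 5, give $\mathfrak B_0(\varepsilon)\ge c\varepsilon^\beta$.

*Model C, second term.* Take $m,R,S$ as in Lemma 6. Identify $\mathbb Z_R$ with a segment $Q$ of the first axis, and let $V=\{-k,R-k:k\in S\}$ on that axis. Then $|V|=2m$ and $\mathbf 0\in V$. Put $a=a_0(2m)^{-\beta}/2$.

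In a block, let $U_j=(j,(u_{j,k})_{k\in S})$, where the $u_{j,k}$ are independent fair signs. Define
$$c_i=\prod_{k\in S}u_{i-k,k}\quad(\text{indices modulo }R),\qquad s_i=c_ie_i.$$
The vector $e$ is independent of $U$. Its law is $\nu_0$ under the first block law and $\nu_a$ under the second.

The window shows whether its site lies in a block, and it then determines $c_i$. Given $U$, the signs are independent, with means 0 in the first field and $ac_i$ on the blocks of the second. So both fields satisfy (5.2) in Model C. We have $\mu=\mu'$, $\theta=0$, and $|\theta'(X_{\mathbf i})|\ge a_0a$ at all sites in blocks.

To couple the block laws, take $(e,e')$ from Lemma 6, independent of $U$. Choose a minimal cover of $\{i:e_i\ne e'_i\}$ by translates $S_j$. For each $i$ in this set, choose one translate $S_j\ni i$ of the cover and reverse $u_{j,i-j}$. All these choices depend only on $(e,e')$. The resulting $U'$ therefore has the law of $U$ and is independent of $e'$.

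Each $u_{j,k}$ occurs in $c_{j+k}$ only. Hence $c_i'e_i'=c_ie_i$ for all $i$, and the responses are unchanged. The two blocks differ at no more than $\rho(e,e')$ sites.

By Bertrand's postulate, choose the prime $m$ between $m_0$ and $2m_0$, where $m_0=C_1(\varepsilon^2\ell)^{-1/(2\beta+1)}$ and $C_1\ge3$. Since $\varepsilon^2\ell\le\varepsilon$, we have $\log m\ge\ell/3$. If $C_1$ is large enough, then
$$\frac{\mathbb E\rho(e,e')}R\le\frac{Cm^{-\beta-1/2}}{\sqrt\ell}\le\varepsilon.$$
Lemma 5 gives $\mathfrak B_0(\varepsilon)\ge ca\ge c(\varepsilon^2\ell)^{\beta/(2\beta+1)}$.

Both constructions for Model C alter only the curves. Translating $U$ relative to $Y$ moves the window into the lexicographic past without changing the number of altered sites, up to boundary terms. So these bounds also hold for unilateral windows with $\mathcal G_{\mathbf i}=\sigma(Z_{\mathbf j},\mathbf j\prec\mathbf i)$. □
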